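\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\begin{center}
{\LARGE\bf Conditioned limit theorems for products of\\[2mm] strongly mixing positive random matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $(g_n)$ be a stationary sequence of non-negative $d\times d$ matrices without zero columns. Suppose that some product has positive entries with positive probability, that the Lyapunov exponent is zero and that the asymptotic variance $\sigma^2$ is positive. Under the strong mixing condition of Doukhan, Massart and Rio, we show that the probability that $a+\log|g_k\cdots g_1x|$ is positive for all $1\le k\le n$ equals $(2V(x,a)+o(1))/(\sigma\sqrt{2\pi n})$, where $V(x,a)\sim a$ as $a\to+\infty$. We also give a form of this estimate which is uniform in $(x,a)$, and obtain the Rayleigh limit law when $V(x,a)>0$. This extends theorems of Pham on independent matrices with an exponential moment. When the logarithms of the column sums are bounded, the condition means that the mixing coefficients are summable. No regular non-summable rate suffices, even if the invariance principle is assumed.
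\end{abstract}

\section{Introduction}

A centred random walk with finite positive variance stays positive during $n$ steps with a probability equivalent to $c/\sqrt n$. Denisov and Wachtel \cite{DW} gave a method for such results which uses no factorisation identity. Grama, Le Page and Peign\'e \cite{GLP} adapted it to products of i.i.d.\ invertible matrices, and Pham \cite{P} to products of i.i.d.\ non-negative matrices with an exponential moment. For the latter model, local theorems were then obtained in \cite{PP,GX}. Grama and Xiao \cite[Theorems 2.4 and 2.5]{GX} also give Pham's asymptotics under a moment of order $2+\delta$, uniformly in the starting point and with a polynomial remainder.

Other dependent models have been treated by means of a spectral gap: see \cite{GLL} for Markov chains and \cite{GQX} for hyperbolic dynamical systems. For general stationary real increments, Aurzada, Guillotin-Plantard and P\`ene \cite{AGP} estimate persistence probabilities in terms of the expected maximum, and Lyu and Sivakoff \cite{LS} find the exact asymptotics of their integral over all negative starting levels. The central limit theorem, however, needs neither independence nor a spectral gap. Hennion \cite{H} proved it for mixing sequences of positive matrices, and Doukhan, Massart and Rio \cite{DMR} found a sharp strong mixing condition for real variables. We show here that Pham's theorems hold under this last condition. We have not found this statement in the literature even for $d=1$.

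For $x\in\R^d$, $d\ge1$, put $|x|=\sum_i|x_i|$, and let $\X$ be the set of vectors of norm $1$ with non-negative coordinates. Let $\mathcal S$ be the semigroup of non-negative $d\times d$ matrices without zero columns. For $g\in\mathcal S$ and $x\in\X$ we write $g\cdot x=gx/|gx|$, $\rho(g,x)=\log|gx|$ and
$$
|g|=\max_{x\in\X}|gx|,\qquad v(g)=\min_{x\in\X}|gx|,\qquad \cN(g)=\max\bigl(|g|,1/v(g)\bigr).
$$
Thus $\log\cN(g)=\max_x|\rho(g,x)|$.

Let $(g_n)_{n\in\Z}$ be a strictly stationary sequence in $\mathcal S$. Put $L_{i,j}=g_j\cdots g_{i+1}$ for $i<j$, $L_{i,i}=Id$ and $L_n=L_{0,n}$. The notation $\Pb_{x,a}$, $\E_{x,a}$, where $x\in\X$ and $a\ge0$, indicates that
$$
S_n=a+\log|L_nx|\qquad\text{and}\qquad\tau=\min\{n\ge1:S_n\le0\}.
$$
Let $\F_n=\sigma(g_k:k\le n)$, $\G_n=\sigma(g_k:k\ge n)$ and $w_n=1+\log\cN(g_n)$. We measure dependence by
$$
\theta(n)=\sup|\Cov(U,U')|,\qquad n\ge0,
$$
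where $U$ is $\F_0$-measurable, $U'$ is $\G_n$-measurable, and $|U|\le w_k$, $|U'|\le w_l$ for some $k\le0$ and $l\ge n$.

\medskip
\noindent{\bf HYPOTHESES}

\noindent{\bf H1} {\it $\E w_0^2<+\infty$ and $\sum_n\theta(n)<+\infty$.}

\noindent{\bf H2} {\it For some $n_0\ge1$, all entries of $L_{n_0}$ are positive with positive probability.}

\noindent{\bf H3} {\it The Lyapunov exponent $\lim_n n^{-1}\E\log|L_n|$ vanishes.}

\smallskip
\noindent Under H1--H3, $n^{-1/2}\log|L_nx|$ converges in law to a centred Gaussian variable whose variance $\sigma^2$ does not depend on $x$ (Section 2).
\smallskip

\noindent{\bf H4} {\it $\sigma>0$.}

\noindent{\bf H5} {\it For some $\delta_0>0$, $\Pb(\log v(g_1)\ge\delta_0\mid\G_2)\ge\delta_0$ almost surely.}

\medskip
Hypothesis H5 serves only to make the limiting constant positive for small $a$. To interpret H1, let
$$
\alpha(n)=\sup\{|\Pb(A\cap A')-\Pb(A)\Pb(A')|:A\in\F_0,\ A'\in\G_n\},\qquad Q(u)=\inf\{t:\Pb(w_0>t)\le u\}.
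$$
Rio's covariance inequality \cite{R} gives $\theta(n)\le4\int_0^{\alpha(n)}Q^2$. Hence H1 follows from the condition of \cite{DMR},
\begin{equation}\label{dmr}
\E w_0^2<+\infty\qquad\text{and}\qquad\sum_{n\ge1}\int_0^{\alpha(n)}Q(u)^2\,du<+\infty .
\end{equation}
This holds if $w_0$ is bounded and $\sum\alpha(n)<+\infty$, or if $\E w_0^p<+\infty$ and $\sum n^{2/(p-2)}\alpha(n)<+\infty$ for some $p>2$. For independent matrices, and more generally when the maximal correlation coefficients are summable, H1 reduces to $\E w_0^2<+\infty$.

We first describe the constant which appears in the asymptotics.

\begin{prop}\label{propV}
Assume H1--H4.
\begin{enumerate}
\item The limit $V(x,a)=\lim_n\E_{x,a}[S_n;\tau>n]$ exists for all $x\in\X$ and $a\ge0$. It is non-decreasing in $a$, and $0\le V(x,a)\le C(1+a)$.
\item $V(x,a)/a\to1$ as $a\to+\infty$, uniformly in $x$.
\item If H5 also holds, then $V(x,a)\ge c(1+a)$ for some $c>0$.
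\item If the $g_n$ are independent, then $V(x,a)=\E_{x,a}[V(g_1\cdot x,S_1);\tau>1]$.
\end{enumerate}
\end{prop}

Our main result is the following, in which $\Phi$ is the standard normal distribution function.

\begin{theo}\label{main}
Assume H1--H4. For all $x\in\X$ and $a\ge0$,
$$
\lim_{n\to+\infty}\sqrt n\,\Pb_{x,a}(\tau>n)=\frac{2V(x,a)}{\sigma\sqrt{2\pi}}.
$$
More precisely, there is a sequence $\epsilon_n\to0$ such that, for all $x\in\X$, $a\ge0$ and $n\ge1$,
\begin{equation}\label{unif}
\Bigl|\Pb_{x,a}(\tau>n)-\Bigl(2\Phi\Bigl(\frac{V(x,a)}{\sigma\sqrt n}\Bigr)-1\Bigr)\Bigr|\le\epsilon_n\min\Bigl(1,\frac{1+a}{\sqrt n}\Bigr).
\end{equation}
Furthermore $\sqrt n\,\Pb_{x,a}(\tau>n)\le C(1+a)$. If H5 also holds, then $\sqrt n\,\Pb_{x,a}(\tau>n)\le CV(x,a)$.
\end{theo}

\begin{theo}\label{ray}
Assume H1--H4 and let $a_n=o(\sqrt n)$. Uniformly in $x\in\X$, $0\le a\le a_n$ and $t\ge0$,
$$
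\Pb_{x,a}(S_n>t\sqrt n,\ \tau>n)=\frac{2V(x,a)}{\sigma\sqrt{2\pi n}}\,e^{-t^2/2\sigma^2}+o\Bigl(\frac{1+a}{\sqrt n}\Bigr).
$$
In particular, $\Pb_{x,a}(S_n\le t\sqrt n\mid\tau>n)\to1-e^{-t^2/2\sigma^2}$ whenever $V(x,a)>0$.
\end{theo}

Apart from Proposition \ref{propV}(4), these statements remain true when $|L_nx|$ is replaced by $|L_n|$ or by $v(L_n)$, and we prove the three versions together. The hypotheses of \cite{P} imply H1--H5, the positivity of $\sigma$ being established there, so Theorems 1.2 and 1.3 of \cite{P} are special cases. Unlike \cite{GX}, we give no rate of convergence.

The summability in H1 cannot be relaxed, even for sequences which obey the invariance principle.

\begin{prop}\label{sharp}
Let $(r(n))_{n\ge0}$ be a positive convex sequence decreasing to $0$, with $\inf_n r(3n)/r(n)>0$ and $\sum r(n)=+\infty$. For every $d\ge1$ there is a stationary sequence $(g_n)$, taking values in a set of three matrices with positive entries, such that:
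\begin{enumerate}
\item H2 and H3 hold, and $\alpha(n)\le\theta(n)=O(r(n))$;
\item $(n^{-1/2}\log|L_{[nt]}x|)_{0\le t\le1}$ converges in law to a non-degenerate Brownian motion;
\item $\sqrt n\,\Pb_{x,a}(\tau>n)\to+\infty$ for all $x\in\X$ and $a>0$.
\end{enumerate}
\end{prop}

For instance, $r(n)$ may be of order $1/(n\log n)$.

The proof in \cite{P} relies on the Markov property and on a martingale which stays within a bounded distance of $S_n$. Neither is available here. The remainder in our martingale approximation is merely integrable, and we control it at the exit time only for one auxiliary walk, by time reversal. Every other walk is then compared with this reference walk along the times $n,n^{1+\delta},n^{(1+\delta)^2},\dots$, through increasing test functions built backwards in time. These times are close enough for the mixing property to replace the Markov property, and sparse enough for each $\theta(i)$ to enter the total error a bounded number of times.

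Section 2 approximates $(S_n)$ by stationary sums. Section 3 contains two estimates on killed walks and the construction of the reference walk. The comparison is carried out in Section 4, and Proposition \ref{propV} and both theorems are deduced in Section 5. Proposition \ref{sharp} is proved in Section 6.

The letters $c,C$ denote positive constants which depend only on the law of $(g_n)$ and may change from line to line. ``For large $n$'' means for $n$ above such a constant. We write $[t]$ for the integer part of $t$. Hypotheses H1--H4 are assumed in Sections 2--5.

\section{Approximation of $(S_n)_{n\ge0}$ by stationary sums}

The sequence $\theta$ is non-increasing and summable, so $\theta(n)\le C/n$. By stationarity, for $k\le i\le j\le l$,
\begin{equation}\label{cov}
|\Cov(U,U')|\le\theta(j-i)
\end{equation}
whenever $U$ is $\F_i$-measurable, $U'$ is $\G_j$-measurable, $|U|\le w_k$ and $|U'|\le w_l$. Since $w_k\ge1$, this covers variables bounded by $1$. In particular $\alpha(n)\le\theta(n)$, and $(g_n)$ is ergodic.

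\subsection{Contraction properties of the projective action}

As in \cite{H}, we use the contraction of $\X$ by positive matrices. Hilbert's distance is
$$
d_H(x,y)=\inf\{\log(\beta'/\beta):\ 0<\beta\le\beta',\ \beta y\le x\le\beta'y\}\in[0,+\infty].
$$
No element of $\mathcal S$ increases it. In the infimum one has $\beta\le1\le\beta'$, so that $|\rho(g,x)-\rho(g,y)|\le d_H(x,y)$ and $|x-y|\le e^{d_H(x,y)}-1$.

By H2 there is $b>1$ such that, with positive probability, the entries of $L_{i,i+n_0}$ are positive and all their ratios are at most $b$. We then call the interval $(i,i+n_0]$ \emph{good}. Such a matrix maps $\X$ into a set of diameter at most $\Delta=2\log b$. By Birkhoff's theorem \cite{B}, it multiplies distances by at most $\kappa=\tanh(\Delta/4)<1$. Let $\nu(i,j)$ be the maximal number of disjoint good intervals in $(i,j]$. If $\nu(i,j)\ge1$, the diameter of $L_{i,j}\cdot\X$ is at most $\Delta\kappa^{\nu(i,j)-1}$.

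For $i<k$ put
$$
D_{i,k}=\sup_{x,y\in\X}|\rho(g_k,L_{i,k-1}\cdot x)-\rho(g_k,L_{i,k-1}\cdot y)|,\qquad Y_i=\sum_{k>i}D_{i,k}.
$$
These variables are $\G_{i+1}$-measurable, $D_{i,k}$ is non-decreasing in $i$, and
\begin{equation}\label{D}
D_{i,k}\le Cw_k\kappa^{\nu(i,k-1)}.
\end{equation}

\begin{lem}\label{forget}
The numbers $c_k=\sup_{l\le0}\E[w_lD_{[k/2],k}]$, $k\ge1$, are summable. In particular $\E Y_0<+\infty$.
\end{lem}

\begin{proof}
By ergodicity, $q(n)=\E\kappa^{\nu(0,n)}$ decreases to $0$. Since $\nu(0,3n)\ge\nu(0,n)+\nu(2n,3n)$, inequality \eqref{cov} gives
$$
q(3n)\le q(n)^2+\theta(n)\le q(n)/6+\theta(n)
$$
for large $n$. Thus $3^{j+1}q(3^{j+1})\le\frac12\,3^jq(3^j)+3^{j+1}\theta(3^j)$ for large $j$. As $\sum3^j\theta(3^j)$ converges, so do $\sum3^jq(3^j)$ and $\sum q(n)$.

Let $i=[k/2]$, $j=[3k/4]\le k-1$ and $Z=\kappa^{\nu(i,j)}$. By \eqref{D} and two applications of \eqref{cov}, for $l\le0$,
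$$
\E[w_lD_{i,k}]\le C\,\E[w_lZw_k]\le C\,\E[Zw_k]+C\theta(i)\le C\bigl(q(j-i)+\theta(k-j)+\theta(i)\bigr).
$$
This is summable in $k$. Finally, $\E D_{0,k}\le c_k$.
\end{proof}

\subsection{Martingale approximation and invariance principle}

As $i\to-\infty$, the nested compact sets $L_{i,k}\cdot\X$ shrink almost surely to a point $X_k$, and $X_k=g_k\cdot X_{k-1}$. The sequence $\xi_k=\rho(g_k,X_{k-1})$ is stationary, ergodic and adapted to $(\F_k)$, with $|\xi_k|\le w_k$. Define $(\Sigma_k)_{k\in\Z}$ by $\Sigma_0=0$ and $\Sigma_k-\Sigma_{k-1}=\xi_k$. For $k\ge0$ we have $\Sigma_k=\log|L_kX_0|$ and
\begin{equation}\label{width}
\log|L_k|-\log v(L_k)\le\sum_{j=1}^kD_{0,j}\le Y_0.
\end{equation}
Hence $\E\xi_0=0$ by H3. Put $O(i,j)=\max_{i\le k\le j}\log\cN(L_{i,k})$.

\begin{lem}\label{clt}
\begin{enumerate}
\item The numbers $c'_k=\sup_{l\le0}\E\bigl[w_l\,|\E(\xi_k\mid\F_0)|\bigr]$, $k\ge1$, are summable.
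\item The process $(\Sigma_{[nt]}/\sqrt n)_{0\le t\le1}$ converges in law to $\sigma B$, where $B$ is a standard Brownian motion.
\item $\E\,O(0,n)^2\le Cn$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Fix $x_0\in\X$, and let $i=[k/2]$ and $\xi'=\rho(g_k,L_{i,k-1}\cdot x_0)$. Then $|\xi_k-\xi'|\le D_{i,k}$, so $|\E\xi'|\le c_k$. If $s$ is the sign of $\E(\xi'\mid\F_0)-\E\xi'$, then
$$
\E\bigl[w_l\,|\E(\xi'\mid\F_0)-\E\xi'|\bigr]=\Cov(sw_l,\xi')\le\theta(i).
$$
Therefore $c_k'\le Cc_k+\theta([k/2])$.

(2) We use \cite[Theorem 1 and Proposition 1]{DR}: if a stationary, ergodic, centred, square integrable sequence, adapted to a stationary filtration, satisfies $\sum_k\E|\xi_0\E(\xi_k\mid\F_0)|<+\infty$, then it obeys the invariance principle with some $\sigma\ge0$, and $\E\max_{0\le k\le n}\Sigma_k^2\le Cn$. The condition holds by (1).

(3) By \eqref{width}, $O(0,n)\le\max_{0\le k\le n}|\Sigma_k|+\sum_{j=1}^nD_{0,j}$. Moreover,
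\[
\E\Bigl(\sum_{j=1}^nD_{0,j}\Bigr)^2\le Cn+C\sum_{1\le j<k\le n}\E[w_jD_{j,k}]\le Cn+Cn\sum_kc_k.\qedhere
\]
\end{proof}

Following Gordin \cite{Go}, put $u_k=\sum_{j>k}\E(\xi_j\mid\F_k)$. This sequence is stationary, and by Lemma \ref{clt}(1),
\begin{equation}\label{mart}
\E[w_0|u_0|]<+\infty\qquad\text{and}\qquad(\Sigma_k+u_k)_{k\ge0}\ \text{ is an $(\F_k)$-martingale.}
\end{equation}

For $z\in\R$ and $\beta\ge0$, the reflection principle gives
$$
\Psi(z,\beta):=\Pb\Bigl(z+B_1>\beta,\ z+\min_{[0,1]}B>0\Bigr)=\Phi(\beta+z^+)-\Phi(\beta-z^+).
$$
The pair $(B_1,\min_{[0,1]}B)$ has a continuous distribution function. So \eqref{width} and Lemma \ref{clt}(2) imply that, as $m\to+\infty$,
\begin{equation}\label{donsker}
\sup_{y\in\R,\ b\ge0}\Bigl|\Pb\Bigl(y+Z_m>b,\ y+\min_{0\le k\le m}Z_k>0\Bigr)-\Psi\Bigl(\frac y{\sigma\sqrt m},\frac b{\sigma\sqrt m}\Bigr)\Bigr|\longrightarrow0,
\end{equation}
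uniformly over all processes with $\log v(L_k)\le Z_k\le\log|L_k|$. We shall also use that $\Psi$ is Lipschitz and that
\begin{equation}\label{taylor}
|\Psi(z,\beta)-2z\Phi'(\beta)|\le C\min(z,z^2)\qquad(z,\beta\ge0).
\end{equation}

\section{On killed walks and the reference walk}

We adjoin to every $\F_n$ a variable $\omega$ which is uniform on $(0,1)$ and independent of the matrices. This affects neither \eqref{cov} nor \eqref{mart}.

An \emph{admissible walk of height $a\ge0$} consists of an event $A\in\F_0$ and an adapted process $(S_k)_{k\ge0}$ such that $0\le S_0\le a$ and
\begin{equation}\label{adm}
\log v(L_{i,j})\le S_j-S_i\le\log|L_{i,j}|\qquad(0\le i\le j).
\end{equation}
We put $\tau=\min\{k\ge1:S_k\le0\}$ on $A$, and $\tau=0$ outside $A$. With $A$ the whole space, the processes
\begin{equation}\label{three}
a+\log|L_kx|,\qquad a+\log|L_k|,\qquad a+\log v(L_k)
\end{equation}
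are admissible, because $v(L_{i,j})|L_ix|\le|L_jx|\le|L_{i,j}|\,|L_ix|$ for all $x$. For an admissible walk we write
$$
\mu_k(\phi)=\E[\phi(S_k);\tau>k],\quad p_k=\Pb(\tau>k),\quad h_k=\E[S_k;\tau>k],\quad \Pi_n=1+a+\max_{k\le n}\sqrt k\,p_k.
$$
Inside $\mu_k(\cdot)$, the letter $y$ denotes the variable of integration. The sequence $\Pi_n$ is non-decreasing, and $\Pi_{4n}\le2\Pi_n$ since $p_k$ is non-increasing.

\subsection{On the tails of a killed walk}

\begin{lem}\label{tail}
For every admissible walk of height $a$, every $n\ge1$ and every $H>0$ with $H\ge2a$,
$$
\mu_n\bigl((y-H)^+\bigr)\le C\,\Pi_n\frac{\sqrt n}H+C\sum_{\sqrt n<i\le n}\theta(i).
$$
Consequently,
\begin{equation}\label{mean}
\mu_n(\sqrt n+y)\le C\,\Pi_n.
\end{equation}
\end{lem}

\begin{proof}
Let $k_0$ be the smallest power of $2$ with $k_0\ge4\sqrt n$. Below, $k$ runs over the powers of $2$ in $[k_0,n)$, if there are any. The numbers $b_k=(k/n)^{1/4}H/32$ add up to at most $H/4$. Put $Z_k=(O(k,2k)-b_k)^+$. By \eqref{adm},
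$$
(S_n-H)^+\le\bigl(O(0,k_0)-H/4\bigr)^++\sum_kZ_k.
$$
We have $(z-b)^+\le z^2/b$ for $b>0$. By Lemma \ref{clt}(3), the first term therefore has expectation at most $C\sqrt n/H$, and $\E Z_k\le Ck/b_k$.

Next, $Z_k\le W:=w_{k+1}+\dots+w_{2k}$. So $Z_k$ is the sum of the $k$ variables $Z_kw_j/W$, each $\G_{k+1}$-measurable and bounded by the corresponding $w_j$. By \eqref{cov},
$$
\E[Z_k;\tau>k/2]\le p_{k/2}\,\E Z_k+k\theta(k/2)\le C\,\Pi_n\frac{\sqrt n}H\Bigl(\frac kn\Bigr)^{1/4}+4\sum_{k/4<i\le k/2}\theta(i).
$$
Summing over $k$ proves the first assertion. For \eqref{mean}, take $H=2a+\sqrt n$ and use $y\le H+(y-H)^+$.
\end{proof}

\subsection{On a substitute for the Markov property}

Let $\M$ be the set of non-decreasing functions $\phi:\R\to[0,+\infty)$ which vanish on $(-\infty,0]$. Fix $x_0\in\X$. For bounded $\phi\in\M$, define a bounded function $K_m\phi\in\M$ by
$$
K_m\phi(y)=\E\Bigl[\phi(y+\log|L_mx_0|);\ y+\min_{0\le k\le m}\log|L_kx_0|>0\Bigr].
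$$
As in Bernstein's blocking method, we separate past and future by a gap. Its length is $\ell_n=[n^{3/4}]$, and it costs a shift of the position by $s_n=n^{7/16}$.

\begin{lem}\label{dec}
Let $t\ge n\ge2$, $m\ge1$, and let $\phi\in\M$ be bounded. For every admissible walk,
$$
\mu_t\bigl(K_m\phi(y-s_n)\bigr)-\mathcal E\ \le\ \mu_{t+\ell_n+m}(\phi)\ \le\ \mu_t\bigl(K_m\phi(y+s_n)\bigr)+\mathcal E,
$$
where $\mathcal E=C\,\Pi_n\,n^{-5/8}\sup\phi$.
\end{lem}

\begin{proof}
We may assume $\sup\phi=1$. Write $s=s_n$, $t'=t+\ell_n$ and
$$
E=\{O(t,t')>s/2\}\cup\{Y_{t'}>s/2\}\in\G_{t+1}.
$$
Lemmas \ref{forget} and \ref{clt} give $\Pb(E)\le C\ell_n/s^2+C/s\le Cn^{-1/8}$. By \eqref{cov},
\begin{equation}\label{bad}
\Pb(E,\tau>t)\le p_{[n/2]}\Pb(E)+\theta([n/2])\le C\,\Pi_nn^{-5/8}.
\end{equation}
Consider the $\G_{t'+1}$-measurable non-decreasing random function
$$
F(y)=\phi(y+\log|L_{t',t'+m}x_0|)\,\one\Bigl\{y+\min_{t'\le k\le t'+m}\log|L_{t',k}x_0|>0\Bigr\},
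$$
whose expectation is $f=K_m\phi$. Outside $E$, by \eqref{adm} and \eqref{width} shifted to time $t'$,
$$
|S_k-S_t|\le s/2\quad(t\le k\le t'),\qquad\bigl|S_k-S_t-\log|L_{t',k}x_0|\bigr|\le s\quad(k\ge t').
$$
Hence, on $\{\tau>t\}\setminus E$,
\begin{equation}\label{sandwich}
F(S_t-s)\le\phi(S_{t'+m})\one\{\tau>t'+m\}\le F(S_t+s).
\end{equation}
For the left inequality, note that $F(S_t-s)>0$ forces $S_t>s$, so the walk also survives the gap.

Let $r=[n^{1/8}]$. Split $\R$ into at most $r+1$ intervals $I$ on each of which the monotone function $f$ varies by at most $1/r$. By monotone convergence, $\E\sup_IF=\sup_If$ and $\E\inf_IF=\inf_If$. Apply \eqref{cov} to the indicator of $\{\tau>t,\ S_t\pm s\in I\}$ and to each of these two variables, and sum over $I$. We get
$$
\bigl|\E[F(S_t\pm s);\tau>t]-\mu_t(f(y\pm s))\bigr|\le p_t/r+(r+1)\theta(\ell_n)\le C\,\Pi_nn^{-5/8}.
$$
With \eqref{bad} and \eqref{sandwich}, this proves the lemma.
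\end{proof}

\subsection{On the reference walk}

The reference walk is the stationary walk started just after an upcrossing of zero. Quantities attached to it carry a star.

\begin{prop}\label{ref}
There are an admissible walk, of some height $a_*$, and a constant $c_*\in(0,1)$ such that:
\begin{enumerate}
\item the measure $\sum_{k\ge0}\mu_k^*$ is dominated by Lebesgue measure, and $\sup_n\Pi_n^*<+\infty$;
\item $h_k^*$ converges to a finite positive limit;
\item $\mu_t^*\bigl([c_*\sqrt t,+\infty)\bigr)\ge c/\sqrt t$ for large $t$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Time reversal.} We begin with a weighted form of the duality in \cite[Lemma 2.1]{LS}; see also \cite{AGP}. For $y>0$ and $z\in\R$ put
$$
A_y=\{\xi_0\ge y\},\qquad\tau_y=\min\{k\ge1:y+\Sigma_k\le0\},\qquad\check\tau_z=\min\{k\ge1:z+\Sigma_{-k}\le0\}.
$$
Note that $A_y=\{y+\Sigma_{-1}\le0\}$. Let $M_n=\max_{0\le k\le n}(-\Sigma_{-k})$. Then $\E M_n^2\le Cn$, and $\{\check\tau_z\le n\}=\{z\le M_n\}$ for $z>0$.

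Let $W_0\ge0$ be a function of the matrices, $W_k$ its shift by $k$, and $\phi\ge0$ a Borel function. The substitution $z=y+\Sigma_k$ and stationarity give
\begin{align*}
\int_0^\infty\E[W_k\phi(y+\Sigma_k);A_y,\tau_y>k]\,dy&=\int_0^\infty\phi(z)\,\E[W_0;\check\tau_z=k+1]\,dz&&(k\ge0),\\
\int_0^\infty\E[W_k;A_y,\tau_y=k]\,dy&=\int_{-\infty}^0\E[W_0;\check\tau_z=k+1]\,dz&&(k\ge1).
\end{align*}
Sum these identities over $k$. Since $\check\tau_z\ge2$ implies $z>\xi_0\ge-w_0$, we obtain
\begin{align}
\sum_{k=0}^{n-1}\int_0^\infty\E[W_k\phi(y+\Sigma_k);A_y,\tau_y>k]\,dy&=\E\Bigl[W_0\int_0^{M_n}\phi(z)\,dz\Bigr],\label{rev1}\\
\int_0^\infty\E[W_{\tau_y};A_y,\tau_y<+\infty]\,dy&\le\E[W_0w_0].\label{rev2}
\end{align}

\emph{Optional stopping.} By \eqref{mart},
\begin{align*}
f_k(y)&:=\E[y+\Sigma_k+u_k;A_y,\tau_y>k]\\
&\phantom{:}=\E[y+u_0;A_y]-\E[y+\Sigma_{\tau_y}+u_{\tau_y};A_y,\tau_y\le k].
\end{align*}
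The first term in the last line has norm at most $\E[w_0^2+w_0|u_0|]$ in $L^1(0,+\infty)$. For the second, use $|y+\Sigma_{\tau_y}|\le w_{\tau_y}$ and \eqref{rev2} with $W_0=w_0+|u_0|$. By dominated convergence, $f_k$ has a limit $f$ in $L^1(0,+\infty)$. By \eqref{rev1},
$$
\frac1n\sum_{k=0}^{n-1}\int_0^\infty f_k(y)\,dy=\frac{\E M_n^2}{2n}+\frac{\E[u_0M_n]}n.
$$
The bound $M_n\le w_{-n+1}+\dots+w_0$ and the Cauchy--Schwarz inequality give
$$
\frac{\E[|u_0|M_n]}n\le\sum_{j\ge1}\frac{\E\bigl[M_n|\E(\xi_j\mid\F_0)|\bigr]}n\le\sum_{j\ge1}\min\Bigl(c'_j,\frac C{\sqrt n}\Bigr)\longrightarrow0.
$$
Also $M_n\ge(-\Sigma_{-n})^+$, which has the law of $\Sigma_n^+$, so that $\liminf\E M_n^2/n\ge\sigma^2/2$. Hence $\int_0^\infty f>0$, and we can fix $a_*\ge1$ with $\int_0^{a_*}f>0$.

\emph{Conclusion.} Take $S_k=a_*\omega+\Sigma_k$ and $A=\{\xi_0\ge a_*\omega\}$. This walk is admissible, and
$$
\mu_k^*(\phi)=\frac1{a_*}\int_0^{a_*}\E[\phi(y+\Sigma_k);A_y,\tau_y>k]\,dy.
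$$
Identity \eqref{rev1} with $W_0=1$ gives the domination in (1), and also $np_n^*\le\E M_n\le C\sqrt n$. Next, $h_k^*=a_*^{-1}\int_0^{a_*}f_k-\E[u_k;\tau>k]$. The last term tends to $0$, because the $u_k$ are identically distributed and integrable while $p_k^*\to0$. This proves (2).

Finally, for $\lambda>0$ and $y>0$,
$$
y\le c_*\sqrt t+\lambda\sqrt t\,\one\{y\ge c_*\sqrt t\}+(y-\lambda\sqrt t)^+.
$$
By (1) and Lemma \ref{tail}, as $t\to+\infty$,
$$
h_t^*\le Cc_*+\lambda\sqrt t\,\mu_t^*\bigl([c_*\sqrt t,+\infty)\bigr)+C/\lambda+o(1).
$$
Choosing $c_*$ small and $\lambda$ large, we deduce (3) from (2).
\end{proof}

\section{Comparison argument and the upper bound}

Put $\delta=1/20$ and $H_n=n^{1/2+\delta/4}$. For bounded $\phi\in\M$ let
$$
\|\phi\|_n=\sup_{y>0}\frac{\phi(y)}{\sqrt n+\min(y,H_n)}.
$$
We also use the averaged measures and the error terms
$$
\bar\mu_n=\frac1n\sum_{k=n}^{2n-1}\mu_k,\qquad\eta(n)=n^{-\delta/4}+\sum_{\sqrt n<i\le2n}\theta(i),\qquad\zeta(n)=n^{-\delta/4}+\sum_{i>\sqrt n}\theta(i).
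$$
Since $(1+3\delta)(1/2+\delta/4)<5/8-\delta/2$, the error in Lemma \ref{dec} satisfies
\begin{equation}\label{err}
\mathcal E\le C\,\Pi_nn^{-\delta/2}\qquad\text{if }\|\phi\|_N\le1\text{ and }N\le n^{1+3\delta}.
\end{equation}

The reference walk turns integral bounds into pointwise ones. For $z\ge\sqrt n$ put $t(z)=\lceil9z^2/c_*^2\rceil$. Then $t(z)\ge n$ and $z+2s_n\le c_*\sqrt{t(z)}$. By Proposition \ref{ref}(3), for large $n$ and every $\psi\in\M$,
\begin{equation}\label{point}
\psi(z+s_n)\le Cz\,\mu^*_{t(z)}\bigl(\psi(y-s_n)\bigr).
\end{equation}

\subsection{Passing from one scale to the next}

\begin{lem}\label{linear}
Let $n$ be large, $n\le N\le n^{1+3\delta}$, $m\ge N$, and $\phi\in\M$ with $\|\phi\|_N\le1$. Then $K_m\phi(z)\le C(\sqrt n+z)$ for all $z\ge0$.
\end{lem}

\begin{proof}
By monotonicity we may assume $z\ge\sqrt n$. By \eqref{point}, Lemma \ref{dec} and \eqref{err},
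$$
K_m\phi(z)\le Cz\bigl(\mu^*_k(\phi)+C\bigr),\qquad k=t(z)+\ell_n+m.
$$
Since $k\ge N$, inequality \eqref{mean} gives $\mu_k^*(\phi)\le\mu_k^*(\sqrt k+y)\le C$.
\end{proof}

Call $(n,N)$ a \emph{step} if $n^{1+\delta}\le N\le n^{1+3\delta}$. For a step and a bounded $\phi\in\M$, define $T^\pm\phi\in\M$ by
\begin{equation}\label{T}
T^\pm\phi(y)=\psi\bigl(\min(y,H_n)\pm s_n\bigr)\quad(y>0),\qquad\text{where }\psi=\frac1N\sum_{m=N}^{2N-1}K_m\phi.
\end{equation}
These functions do not depend on the admissible walk under consideration.

\begin{lem}\label{step}
Let $(n,N)$ be a step with $n$ large, and let $\phi\in\M$ be bounded.
\begin{enumerate}
\item For every admissible walk of height $a\le\sqrt n$,
$$
\bar\mu_n(T^-\phi)-C\,\Pi_N\eta(n)\|\phi\|_N\le\bar\mu_N(\phi)\le\bar\mu_n(T^+\phi)+C\,\Pi_N\eta(n)\|\phi\|_N.
$$
\item $|\bar\mu_n^*(T^\pm\phi)-\bar\mu_N^*(\phi)|\le C\eta(n)\|\phi\|_N$.
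\item $\|T^\pm\phi\|_n\le C\bar\mu_N^*(\phi)+C\eta(n)\|\phi\|_N$.
\end{enumerate}
\end{lem}

\begin{proof}
By homogeneity, assume $\|\phi\|_N=1$. Let $n\le t\le t(H_n)$; this range contains $[n,2n]$. For large $n$ we have $t+\ell_n\le Cn^{1+\delta/2}\le CNn^{-\delta/2}\le N$. The sums
$$
\sum_{m=N}^{2N-1}\mu_{t+\ell_n+m}(\phi)\qquad\text{and}\qquad\sum_{m=N}^{2N-1}\mu_m(\phi)
$$
differ by at most $2(t+\ell_n)$ terms. These have indices in $[N,3N]$, so each is at most $C\,\Pi_N$ by \eqref{mean}. Averaging Lemma \ref{dec} over $m$ and using \eqref{err}, we obtain
\begin{equation}\label{avg}
\mu_t\bigl(\psi(y-s_n)\bigr)-C\,\Pi_Nn^{-\delta/2}\le\bar\mu_N(\phi)\le\mu_t\bigl(\psi(y+s_n)\bigr)+C\,\Pi_Nn^{-\delta/2}.
\end{equation}

(1) By monotonicity and Lemma \ref{linear}, for $y>0$,
$$
T^-\phi(y)\le\psi(y-s_n),\qquad\psi(y+s_n)\le T^+\phi(y)+Cy\one\{y>H_n\}.
$$
For large $n$ we have $H_n/2\ge2\sqrt n\ge2a$, so Lemma \ref{tail} yields
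\begin{equation}\label{far}
\bar\mu_n\bigl(y\one\{y>H_n\}\bigr)\le2\bar\mu_n\bigl((y-H_n/2)^+\bigr)\le C\,\Pi_n\eta(n).
\end{equation}
It remains to average \eqref{avg} over $n\le t<2n$.

(2) By (1), it is enough to show that $\bar\mu_n^*(T^+\phi-T^-\phi)\le C\eta(n)$. On $(H_n,+\infty)$ the integrand is at most $Cy$, and \eqref{far} applies. By Proposition \ref{ref}(1), $\bar\mu_n^*$ has a density bounded by $1/n$. So the contribution of $(0,H_n]$ is at most
$$
\frac1n\int_0^{H_n}\bigl(\psi(y+s_n)-\psi(y-s_n)\bigr)dy\le\frac{2s_n}n\,\psi(H_n+s_n)\le C\,\frac{s_nH_n}n=Cn^{-\delta}.
$$

(3) For $\sqrt n\le z\le H_n$, combine \eqref{point} with the left inequality of \eqref{avg}, for the reference walk and $t=t(z)$. This gives $T^+\phi(z)\le Cz(\bar\mu_N^*(\phi)+\eta(n))$. The assertion follows, since $T^+\phi$ is non-decreasing, constant on $[H_n,+\infty)$ and at least $T^-\phi$.
\end{proof}

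\subsection{Iteration over the scales}

In Lemma \ref{step}(3), the norm of $\phi$ appears only with a small factor. For this reason the constants do not accumulate under iteration.

\begin{prop}\label{transfer}
Let $n$ be large and $N\ge n^{1+\delta}$. There are $\phi^+,\phi^-\in\M$, depending on $n$ and $N$, such that $\|\phi^\pm\|_n\le C$,
\begin{equation}\label{tr1}
\bigl|\bar\mu_n^*(\phi^\pm)-\sqrt N\,\bar\mu_N^*(1)\bigr|\le C\zeta(n),
\end{equation}
and, for every admissible walk of height $a\le\sqrt n$,
\begin{equation}\label{tr2}
\bar\mu_n(\phi^-)-C\,\Pi_N\zeta(n)\le\sqrt N\,\bar\mu_N(1)\le\bar\mu_n(\phi^+)+C\,\Pi_N\zeta(n).
\end{equation}
\end{prop}

\begin{proof}
Put $n_1=n$. Given $n_j$, let $n_{j+1}=N$ and stop if $N\le n_j^{1+3\delta}$. Otherwise let $n_{j+1}=\lceil n_j^{1+\delta}\rceil$; then $n_{j+1}^{1+\delta}\le n_j^{1+3\delta}<N$ for large $n$. We obtain $n=n_1<\dots<n_J=N$ such that every $(n_j,n_{j+1})$ is a step.

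An integer $i$ belongs to $(\sqrt{n_j},2n_j]$ only if $i/2\le n_j<i^2$. As $\log n_{j+1}\ge(1+\delta)\log n_j$, this happens for a bounded number of $j$. Also $n_{j+1}\ge2n_j$. Therefore
\begin{equation}\label{sum}
\sum_j\eta(n_j)\le C\zeta(n).
\end{equation}

Fix a sign. Put $\phi_J=\sqrt N\,\one_{(0,+\infty)}$ and $\phi_j=T_j^\pm\phi_{j+1}$, where $T_j^\pm$ is the operator \eqref{T} of the step $(n_j,n_{j+1})$. Let $b_j=\bar\mu^*_{n_j}(\phi_j)$ and $\Lambda=\max_j\|\phi_j\|_{n_j}$, which is finite. We have $\|\phi_J\|_N=1$ and $b_J\le C$. Lemma \ref{step}(2) and \eqref{sum} give
\begin{equation}\label{bj}
|b_j-b_J|\le C\zeta(n)\Lambda\qquad(1\le j\le J).
\end{equation}
Lemma \ref{step}(3) then gives $\Lambda\le C+C\zeta(n)\Lambda$. Since $\zeta(n)\to0$, we conclude that $\Lambda\le C$ for large $n$.

Take $\phi^\pm=\phi_1$. Then \eqref{tr1} follows from \eqref{bj}, and \eqref{tr2} follows by adding the inequalities of Lemma \ref{step}(1) over the steps.
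\end{proof}

\begin{prop}\label{upper}
Every admissible walk of height $a$ satisfies $\Pi_k+h_k\le C(1+a)$ for all $k\ge1$.
\end{prop}

\begin{proof}
Let $n\ge a^2$ be large, so that $\Pi_n\le3\sqrt n$. We claim that
\begin{equation}\label{boot}
\sqrt N\,p_{3N}\le C\sqrt n+C\zeta(n)\Pi_N\qquad(N\ge1).
\end{equation}
This is trivial for $N<n$. For $n\le N<n^{1+\delta}$, apply Lemma \ref{dec} with $t=n$, $m=N$ and $\phi=\sqrt N\,\one_{(0,+\infty)}$. By Lemma \ref{linear}, \eqref{err} and \eqref{mean},
$$
\sqrt N\,p_{3N}\le\mu_{n+\ell_n+N}(\phi)\le C\mu_n(\sqrt n+y)+C\,\Pi_n\le C\sqrt n.
$$
For $N\ge n^{1+\delta}$, use \eqref{tr2}, together with $p_{3N}\le\bar\mu_N(1)$ and $\bar\mu_n(\phi^+)\le C\,\Pi_n$.

Since $p_k$ is non-increasing, \eqref{boot} implies $\Pi_k\le C_1\sqrt n+C_1\zeta(n)\Pi_k$ for all $k$, with a constant $C_1$. Fix a large $n_*$ with $C_1\zeta(n_*)\le1/2$, and take $n=\max(n_*,\lceil a^2\rceil)$. Then $\Pi_k\le2C_1\sqrt n\le C(1+a)$. The bound on $h_k$ follows from \eqref{mean}.
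\end{proof}

\section{On the function $V$ and the proofs of the main results}

In this section, $o(1)$ denotes a quantity which tends to $0$ as $n/(1+a)^2\to+\infty$, uniformly over the admissible walks of height $a$ and over the other variables involved. We write $o(1+a)$ for $(1+a)\,o(1)$.

Let $R_k$ be the measure on $(0,+\infty)$ defined by
$$
R_k\bigl((b,+\infty)\bigr)=\frac2{\sigma\sqrt{2\pi k}}\,e^{-b^2/2\sigma^2k}\qquad(b\ge0),
$$
and let $\bar R_n=n^{-1}\sum_{k=n}^{2n-1}R_k$. Note that $R_k(y)=1$ and $R_k(y^2)\le C\sqrt k$.

\subsection{On the limit of the killed walk}

We first identify the shape of $\mu_k$. As in \cite{DW,GLP,P}, the walk is replaced by a Brownian motion after an initial stretch.

\begin{lem}\label{shape}
Let $n\le k\le2n$, and let $\phi\in\M$ satisfy $\phi(y)\le\sqrt n+y$ for $y>0$. Then
$$
\mu_k(\phi)=h_nR_k(\phi)+o(1+a).
$$
\end{lem}

\begin{proof}
Fix $\epsilon\in(0,1/4)$. In this proof the $o(\cdot)$ terms may depend on $\epsilon$, but the constants do not. Put $t=[\epsilon n]$ and $m=k-t-\ell_t$, so that $k-2\epsilon n\le m\le k$. Let $I=(b,+\infty)$ with $b\ge0$. Apply Lemma \ref{dec} to $\one_I$, with $t$ in place of $n$. By Proposition \ref{upper}, \eqref{donsker} and $s_t/\sqrt m\to0$,
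$$
\sqrt n\,\mu_k(I)=\sqrt n\,\mu_t\Bigl(\Psi\Bigl(\frac y{\sigma\sqrt m},\frac b{\sigma\sqrt m}\Bigr)\Bigr)+o(1+a).
$$
By \eqref{taylor}, the main term differs from $\sqrt n\,h_tR_m(I)$ by at most $C\mu_t(\min(y,y^2/\sqrt n))$. Now
$$
\min(y,y^2/\sqrt n)\le2\epsilon^{1/4}y+2(y-\epsilon^{1/4}\sqrt n)^+\qquad\text{and}\qquad\sqrt n\,|R_m(I)-R_k(I)|\le C\epsilon.
$$
So Lemma \ref{tail} and Proposition \ref{upper} give
\begin{equation}\label{half}
\sqrt n\,|\mu_k(I)-h_tR_k(I)|\le\bigl(C\epsilon^{1/4}+o(1)\bigr)(1+a).
\end{equation}
This is uniform in $b$, hence also valid for the closed half-lines contained in $(0,+\infty)$.

Let $H=\epsilon^{-1/8}\sqrt n$ and
$$
\tilde\phi=\min(\phi,\sqrt n+H)=\int_0^{\sqrt n+H}\one\{\phi>z\}\,dz.
$$
Each set $\{\phi>z\}$ is empty or a half-line, so \eqref{half} applies to it. Moreover $0\le\phi-\tilde\phi\le(y-H)^+$, and we bound the integrals of this function by Lemma \ref{tail} and by $R_k((y-H)^+)\le C\sqrt n/H$. Altogether,
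$$
|\mu_k(\phi)-h_tR_k(\phi)|\le\bigl(C\epsilon^{1/8}+o(1)\bigr)(1+a).
$$
The choice $k=n$, $\phi(y)=y^+$ gives the same bound for $|h_n-h_t|$. Since $R_k(\phi)\le C$, we may replace $h_t$ by $h_n$. As $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

\begin{lem}\label{limit}
For every admissible walk, $h_n$ has a finite limit $V$, and $h_n=V+o(1+a)$.
\end{lem}

\begin{proof}
Let $N\ge n^{1+\delta}$ and let $\phi^\pm$ be given by Proposition \ref{transfer}. The numbers $r_N=\sqrt N\,\bar R_N(1)$ lie between two positive constants. Insert Lemma \ref{shape}, at the times $n$ and $N$, into \eqref{tr1}. This gives $h_n^*\bar R_n(\phi^\pm)=h_N^*r_N+o(1)$. By Proposition \ref{ref}(2),
$$
\bar R_n(\phi^\pm)=r_N+o(1).
$$
In the same way, \eqref{tr2} and Proposition \ref{upper} give
$$
h_n\bar R_n(\phi^-)-o(1+a)\le h_Nr_N\le h_n\bar R_n(\phi^+)+o(1+a).
$$
Since $h_n\le C(1+a)$, we deduce that $h_N=h_n+o(1+a)$, uniformly in $N\ge n^{1+\delta}$. Thus $(h_N)$ is a Cauchy sequence, and letting $N\to+\infty$ gives the estimate.
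\end{proof}

Lemma \ref{shape} with $k=n$ and $\phi=\sqrt n\,\one_{(b,+\infty)}$ now yields, uniformly in $b\ge0$,
\begin{equation}\label{final}
\sqrt n\,\Pb(S_n>b,\ \tau>n)=\frac{2V}{\sigma\sqrt{2\pi}}\,e^{-b^2/2\sigma^2n}+o(1+a).
\end{equation}
From now on we consider the walks \eqref{three}.

\subsection{Proof of Proposition \ref{propV}}

(1) This follows from Lemma \ref{limit} and Proposition \ref{upper}, since $h_n$ is non-decreasing in $a$.

(2) Fix $\lambda>0$, put $n=\lceil\lambda(1+a)^2\rceil$ and let $a\to+\infty$. We have
$$
\frac{h_n}a=\int_0^\infty\Pb(S_n>az,\ \tau>n)\,dz.
$$
The integrand converges by \eqref{donsker}. By Lemma \ref{clt}(3), it is at most $\min(1,C(1+\lambda)z^{-2})$ for $a\ge1$. Hence, uniformly in $x$,
$$
\frac{h_n}a\longrightarrow\E\Bigl[1+\sigma B_\lambda;\ 1+\sigma\min_{[0,\lambda]}B>0\Bigr]=1,
$$
the last equality by optional stopping. By Lemma \ref{limit}, $\sup_{x,a}|V-h_n|/(1+a)$ tends to $0$ as $\lambda\to+\infty$. This proves (2).

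(3) By (2), there is an integer $k\ge1$ such that the walk $k\delta_0+\log v(L_j)$, $j\ge0$, has a positive constant $V_0$. Let
$$
E_j=\{\log v(g_j)\ge\delta_0\},\qquad\Gamma_n=\{k\delta_0+\log v(L_{k,k+j})>0\text{ for }1\le j\le n\}\in\G_{k+1}.
$$
By \eqref{adm}, every walk \eqref{three} satisfies $\tau>n$ on $E_1\cap\dots\cap E_k\cap\Gamma_n$. Conditioning successively on $\G_2,\dots,\G_{k+1}$ and using H5, we get $\Pb(\tau>n)\ge\delta_0^k\,\Pb(\Gamma_n)$. By stationarity and \eqref{final}, $V\ge\delta_0^kV_0$ for all $x$ and $a$. Together with (2), this proves (3).

(4) By independence, $h_{n+1}(x,a)=\E_{x,a}[h_n(g_1\cdot x,S_1);\tau>1]$. Proposition \ref{upper} allows us to pass to the limit by dominated convergence.\qed

\subsection{Proof of Theorems \ref{main} and \ref{ray}}

Theorem \ref{ray} and the limit in Theorem \ref{main} are contained in \eqref{final}. The two upper bounds follow from Proposition \ref{upper} and Proposition \ref{propV}(3).

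It remains to prove \eqref{unif}. Write $z=V/(\sigma\sqrt n)$, so that $2\Phi(z)-1=\Psi(z,0)$ and $z\le C(1+a)/\sqrt n$. Let $\epsilon>0$. By \eqref{final} and \eqref{taylor}, there is $\lambda\ge1$ such that
$$
|\Pb(\tau>n)-\Psi(z,0)|\le\epsilon\,\frac{1+a}{\sqrt n}\qquad\text{whenever }n\ge\lambda(1+a)^2.
$$
In the remaining range, $\min(1,(1+a)/\sqrt n)\ge\lambda^{-1/2}$ and $a$ tends to infinity with $n$. There, $\Pb(\tau>n)-\Psi(a/(\sigma\sqrt n),0)$ tends to $0$ uniformly, by \eqref{donsker}. We may replace $a$ by $V$ in this expression, by Proposition \ref{propV}(2) and because $\sup_{t\ge0}|\Phi(\beta t)-\Phi(t)|\to0$ as $\beta\to1$. Since $\epsilon$ is arbitrary, \eqref{unif} follows.\qed

\section{On hypothesis H1: proof of Proposition \ref{sharp}}

The example is a walk which alternates periods of rest and monotone runs. Its renewal times are the sites left uncovered by random intervals, a discrete form of Mandelbrot's random cutouts \cite{M}.

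\subsection{Construction of the matrices}

Multiplying $r$ by a constant, we assume $r(0)=1/2$. By convexity there are i.i.d.\ non-negative integer variables $(\lambda_i)_{i\in\Z}$ with $\Pb(\lambda_i>t)=r(t)-r(t+1)$ for $t\ge0$. Say that $i$ \emph{covers} $k$ if $i\le k<i+\lambda_i$, and that $k$ is \emph{free} if no $i$ covers it. By independence,
\begin{equation}\label{cover}
r(n)/2\le1-e^{-r(n)}\le\Pb(\text{some }i\le0\text{ covers }n)\le r(n)\qquad(n\ge0).
\end{equation}
In particular, a site is free with probability at least $1/2$. Whether $k$ is free depends only on $(\lambda_i)_{i\le k}$. When it is, the later free sites depend only on $(\lambda_i)_{i>k}$. So the free sites form a stationary renewal process, whose generic gap $T$ satisfies $\E T\le2$.

Let $q(n)=\E(T-n)^+/\E T$ be the probability that $[1,n]$ contains no free site. By \eqref{cover}, $q(n)\ge r(n)/2$, whence $\E T^2=+\infty$. If no $i\le n$ covers $2n+1$, the sites of $(2n,3n]$ can only be covered by indices $i>n$. Therefore
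$$
q(3n)\le q(n)^2+r(n).
$$
As $q(n)\to0$ and $r(3n)\ge cr(n)$, this gives $q(3n)/r(3n)\le\frac12\,q(n)/r(n)+C$ for large $n$. Hence $q(n)=O(r(n))$, first along the powers of $3$ and then for all $n$ by monotonicity.

For $t\ge1$ put $m(t)=1+\E[T^2;T\le t]$ and $f(t)=\lceil t/m(t)\rceil\in[1,t]$. Since $m(t)\to+\infty$, the Abel--Dini theorem gives $\E[T^2/m(T)]=+\infty$ and $\E[T^2/m(T)^2]<+\infty$. Thus
\begin{equation}\label{f}
\E f(T)^2<+\infty\qquad\text{and}\qquad\E\bigl[(T-f(T))f(T)\bigr]=+\infty.
\end{equation}
Let $(\varepsilon_i)_{i\in\Z}$ be i.i.d.\ symmetric signs, independent of $(\lambda_i)$. If $i<j$ are consecutive free sites, put $\xi_k=\varepsilon_i$ at the last $f(j-i)$ sites $k$ of $(i,j]$, and $\xi_k=0$ at the others. Let $g_k$ be the matrix all of whose entries equal $e^{\xi_k}/d$. This sequence is stationary, and $\log|L_nx|=\xi_1+\dots+\xi_n$ for every $x\in\X$.

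\subsection{Proof of the three assertions}

(1) H2 is clear, and H3 holds by symmetry. If $[1,n]$ contains a free site, then $(\xi_k)_{k\le0}$ is a function of $(\lambda_i,\varepsilon_i)_{i\le n}$. If $(2n,3n]$ contains a free site and no $i\le n$ covers $2n+1$, then $(\xi_k)_{k>3n}$ is a function of $(\lambda_i,\varepsilon_i)_{i>n}$. These two families are independent, and the exceptional events have total probability at most $2q(n)+r(n)$. So $\alpha(3n+1)=O(r(n))$, and therefore $\alpha(n)=O(r(n))$. Since $w_0\le2$, we have $\theta(n)\le16\,\alpha(n)$.

(2) Along the positive free sites, the sums $\xi_1+\dots+\xi_k$ perform a symmetric random walk with i.i.d.\ steps $\pm f(T)$, and they are monotone in between. Donsker's theorem and the law of large numbers for the renewal process give the invariance principle, with $\sigma^2=\E f(T)^2/\E T\in(0,+\infty)$.

(3) Let $\pi_n(y)$ be the probability that the random walk with steps $\pm f(T)$, started at $y>0$, stays positive during $n$ steps. This walk satisfies H1--H5 with $d=1$. By Theorem \ref{main} and Proposition \ref{propV}(3), $\lim_n\sqrt n\,\pi_n(y)\ge cy$.

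With probability at least $(t-f(t))\Pb(T=t)/(2\E T)$, the gap $(i,j]$ which contains the site $1$ has length $t$, has sign $+1$, and has its last $f(t)$ sites in $[1,+\infty)$. On this event the walk started at $a>0$ stays positive up to time $j$, and $S_j\ge f(t)$. The following gaps and signs are i.i.d.\ and independent of this event, and each gap has length at least $1$. Consequently
$$
\Pb_{x,a}(\tau>n)\ge\frac1{2\E T}\,\E\bigl[(T-f(T))\,\pi_n(f(T))\bigr].
$$
By Fatou's lemma and \eqref{f}, $\sqrt n\,\Pb_{x,a}(\tau>n)\to+\infty$.\qed

\end{document}
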